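# Learning to Hire Small Teams for Many Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singla, Horvitz, Kohli and Krause (2015) bound the number of tests needed to hire one worker per task using the domination number of a side-observation graph. We study teams in which each of $k$ hires covers a known *role* made of many tasks. For every worker graph and task graph, with $N\ge 2k$ applicants, $\epsilon\le 1/10$ and $\delta\le 1/20$, we determine the optimal worst-case $(\epsilon,\delta)$-PAC budget. The characterization holds up to factors logarithmic in $N$, $1/\epsilon$ and $1/\delta$, and a constant factor in $\epsilon$. The budget is the least number of tests that can be weighted to satisfy an expander mixing inequality: every PAC algorithm, however adaptive or nonlinear, yields such a weighting. The worker graph enters only through its greedy dominating set, while task graphs with equal fractional domination number can have polynomially different budgets. When roles are not given, the same quantity bounds the cost of a $(1-1/e)$-approximate team, up to a fixed additive error. We prove this last bound tight up to logarithms on three families of task graphs, for large pools without worker edges.

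## Introduction

Most teams have far fewer members than kinds of work. A translator handles many languages and subjects, and the recruiter cares about her performance over the whole workload.

**Hiring with side-observations.** Singla et al. (2015) ask how a recruiter should spend a testing budget when a test also reveals something about similar tasks and connected workers. They model this by the Cartesian product of two graphs and test a dominating set. Their team may contain a separate worker for every task, so every worker–task pair matters. They give no lower bound.

**Small teams.** When one hire covers many tasks, most pairs can go unobserved. The tests must instead form a representative sample of each workload. Some graphs supply such samples cheaply and others do not. A recruiter might also react to early results, or extrapolate from patterns in them. We determine the optimal budget over all such strategies.

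**Our contributions** are as follows.

- We define the *mixing number* of a side-observation graph and give a non-adaptive PAC algorithm for known roles based on it (Theorem 1).
- Our main result is a matching lower bound for all algorithms on every graph, up to logarithms and a constant factor in $\epsilon$. It assumes $N\ge2k$, $\epsilon\le1/10$ and $\delta\le1/20$ (Theorem 2).
- We express the mixing number of a Cartesian product through its factors, up to a factor $2+\ln N$ (Theorem 3).
- Without given roles, we show that a $(1-1/e)$-approximate team of size $k$, with fixed additive error, costs about as much as measuring each applicant's average to accuracy $1/\sqrt k$ (Theorem 4).
- We compute the resulting rates for cliques, expanders and Hamming graphs (Theorem 5).

## Related Work

**Best action selection with side-observations.** The PAC formulation follows Even-Dar, Mannor and Mansour (2006), and the graph model follows Mannor and Shamir (2011). Chen, He and Zhang (2024) find the exact order of the budget for disjoint cliques. Russo, Song and Pacchiano (2025) give instance-optimal bounds as $\delta\to0$. In these works each candidate is a single vertex. Our candidates are averages over many vertices, which changes the answer by polynomial factors.

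**Small teams.** Neoh et al. (2026) study query-efficient selection of ensembles valued by their best member. Lee et al. (2023) and Lu and Zhang (2026) exploit hidden groups of identical tasks. We assume no structure in the performance matrix, and our savings come from the graph.

**Linear estimation and adaptivity.** Chen, Valiant and Valiant (2020) optimize linear estimators for a *given* sampling distribution. Our accuracy criterion is their semidefinite relaxation with an added noise term. Linear estimators are nearly minimax for fixed Gaussian experiments (Donoho 1994). For randomized algorithms, however, adaptivity can help polynomially in some linear problems (Heinrich 2024). Our lower bound builds on the classical fact that Gaussian posterior variances do not depend on the observed values (Wasilkowski 1986; Krause, Singh and Guestrin 2008). The use of expander neighborhoods as samples is also classical (Goldreich and Wigderson 1997). We know of no earlier converse for adaptive algorithms on arbitrary graphs.

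**Submodular maximization.** Our second algorithm uses the Poisson relaxation of Dughmi, Roughgarden and Yan (2011). It follows the parallel continuous greedy methods of Ene and Nguyen (2019) and Chekuri and Quanrud (2019).

## Problem Statement

**Tasks and workers.** There are $N$ workers and $M$ tasks. Observations of entry $(i,j)$ lie in $[0,1]$ and follow a fixed unknown distribution with mean $\mu_{ij}$. All observations are independent.

**Side-observation model.** Undirected graphs $G_w$ on workers and $G_o$ on tasks are known. Testing worker $i$ on task $j$ costs one unit. It gives one observation of each entry in the closed neighborhood of $(i,j)$ in $G=G_w\Box G_o$. These entries are $(i,j)$, all $(i,j')$ with $j'\sim j$, and all $(i',j)$ with $i'\sim i$.

**The objective.** The tasks are partitioned into $k$ known roles. Role $r$ has a known workload, a probability vector $\pi_r$ on its tasks. A *cell* $c=(i,r)$ consists of worker $i$'s entries in role $r$. Its *score* is $\sum_j\pi_{r,j}\mu_{ij}$, and we write $\pi_c=\pi_r$.

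A team of at most $k$ workers is *$\epsilon$-optimal* if, for every role, some member scores within $\epsilon$ of the best applicant. An algorithm is $(\epsilon,\delta)$-PAC if it returns such a team with probability at least $1-\delta$ on every instance. Let $B(\epsilon,\delta)$ be the infimum, over these algorithms, of the worst-case expected number of tests.

Singleton roles give the problem of Singla et al. The case $k=1$ asks for the best generalist.

**Teams without given roles.** In this variant there is one workload $\pi$ on all tasks, and each task goes to the best member. A team has value
$$F(S)=\sum_j\pi_j\max_{i\in S}\mu_{ij}.$$
For $k\le N$, write $\mathrm{OPT}=\max_{|S|\le k}F(S)$.

## Algorithms for Budgeted Hiring

### Designs and the mixing number

A *design* is a random list of tests, drawn without looking at any data, together with a real weight vector $a_c$ for every cell. Let $n_{c,j}$ count the observations that the list gives of entry $j$ of cell $c$. The weights may depend on the list and must be *admissible*: $a_{c,j}=0$ whenever $n_{c,j}=0$. We read $0/0$ as $0$.

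A design has *accuracy $\epsilon$* if every cell has a vector $\lambda_c\ge0$ with
$$
\mathbb E\,(a_c-\pi_c)(a_c-\pi_c)^\top\preceq\operatorname{diag}(\lambda_c),
\qquad
\|\lambda_c\|_1+\mathbb E\sum_j\frac{a_{c,j}^2}{n_{c,j}}\le\epsilon^2. \tag{1}
$$
The first condition is a weighted expander mixing inequality. The final sum accounts for observation noise. The **mixing number** $\tau(\epsilon)$ is the infimum of the expected number of tests over designs of accuracy $\epsilon$.

Let $\mathcal K$ denote the positive semidefinite matrices, of the appropriate size, with diagonal entries at most one. Define
$$R_c(a,\Sigma)=(a-\pi_c)^\top\Sigma(a-\pi_c)+\sum_j a_j^2/n_{c,j}.$$
For $Q\succeq0$, semidefinite duality gives
$$\max_{\Sigma\in\mathcal K}\operatorname{tr}(Q\Sigma)=\min\{\|\lambda\|_1:Q\preceq\operatorname{diag}\lambda\}.$$
Thus (1) is equivalent to
$$\mathbb E\,R_c(a_c,\Sigma)\le\epsilon^2\quad\text{for every cell $c$ and every }\Sigma\in\mathcal K. \tag{2}$$

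For singleton roles, optimizing the weights turns (2) into $\mathbb E[1/(n_c+1)]\le\epsilon^2$. Jensen's inequality and Poisson sampling then give
$$\gamma^*(\epsilon^{-2}-1)\le\tau(\epsilon)\le\gamma^*\epsilon^{-2},$$
where $\gamma^*$ is the fractional domination number of $G$. So the mixing number extends domination.

**One worker.** Suppose a single worker can take tests on $G_o$ at cost one. She can also take *spot checks*, which observe one task, at cost $p\in(0,1]$. Let $t(\epsilon,p)$ be the infimum expected cost of a design of accuracy $\epsilon$ for her cells. This quantity depends only on the task graph and the workloads.

### Algorithm MixSelect

The input is a design of accuracy $\epsilon/4$.

1. Draw and perform the design $\lceil8\ln(Nk/\delta)\rceil$ times independently.
2. In each repetition, estimate the score of each cell by $\sum_j a_{c,j}\bar X_{c,j}$, where $\bar X_{c,j}$ is that repetition's sample mean.
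3. For each role, hire a worker with the largest median estimate.

### Algorithm MixGreedy

This algorithm treats teams without given roles. For a matrix $\nu\in[0,1]^{N\times M}$ and $x\in\mathbb R_{\ge0}^N$, set $z_j(u)=\sum_{i:\nu_{ij}\ge u}x_i$ and
$$
\Phi(x)=\sum_j\pi_j\int_0^1(1-e^{-z_j(u)})\,du,
\qquad
\partial_i\Phi(x)=\sum_j\pi_j\int_0^{\nu_{ij}}e^{-z_j(u)}\,du .
$$
Each derivative is a workload average whose $j$th term depends only on column $j$. Giving the same tests to all workers therefore estimates all derivatives at once. The proof of Theorem 4 specifies the estimates and the matrix $\nu$, an empirical version of $\mu$.

1. Set $x_i=\epsilon k/N$ for every $i$.
2. For $\eta=1,(1+\epsilon)^{-1},(1+\epsilon)^{-2},\dots$, while $\eta\ge\epsilon/k$, make every worker active. Repeat the following until none is active:
   - Estimate $\partial_i\Phi((1+\epsilon)x)$ and deactivate workers whose estimate is below $\eta$.
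   - Multiply $x_i$ by $1+\epsilon$ for every active worker.
   - If $\|x\|_1\ge k$, go to Step 3.
3. Form $\lceil\epsilon^{-1}\ln(4/\delta)\rceil$ teams, each from $k$ independent draws from $x/\|x\|_1$. Return the team with the largest estimated value.

## Performance Analysis

### Performance bounds for MixSelect

**Theorem 1.** *MixSelect is $(\epsilon,\delta)$-PAC. Consequently,*
$$B(\epsilon,\delta)\le\lceil8\ln(Nk/\delta)\rceil\,\tau(\epsilon/4).$$

*Proof.* Let $\mu_c$ be the vector of means in cell $c$. Since $\mu_c\mu_c^\top\in\mathcal K$, (2) bounds the mean squared error of each estimate by $\epsilon^2/16$. An error above $\epsilon/2$ thus has probability at most $1/4$. By Hoeffding's inequality, the median has such an error with probability at most $\delta/(Nk)$. A union bound over cells finishes the proof. ∎

### A matching lower bound on every graph

**Theorem 2.** *There is an absolute constant $C$ such that, for all graphs, roles and workloads with $N\ge2k$, all $\epsilon\le1/10$ and all $\delta\le1/20$,*
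$$B(\epsilon,\delta)\ge\frac{\tau(C\epsilon)}{C\ln(1/\epsilon)}.$$

Theorems 1 and 2 use only the fact that each test reveals a known set of entries. They therefore also hold for arbitrary families of tests.

Fix a PAC algorithm whose expected budget is at most $B$ on every instance. Put
$$T=\lfloor100B\rfloor,\qquad L=\ln(1/\epsilon),\qquad C_0=48\sqrt{160}.$$
We first run the algorithm on simulated Gaussian workers. This produces tests that work against one prescribed covariance and one prescribed bias direction per cell. A minimax argument then removes the prescriptions.

**Lemma.** *For every cell, fix $\Sigma_c\in\mathcal K$ and a vector $u_c$ with $\|u_c\|_\infty\le1$. There is a random list of at most $2T$ tests such that each cell, with probability at least $1/2$, has an admissible vector $a$ satisfying*
$$\langle a-\pi_c,u_c\rangle^2+R_c(a,\Sigma_c)/L\le C_0^2\epsilon^2. \tag{3}$$

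*Proof.* **Gaussian fields.** Let $\alpha=1/48$ and $\sigma=\alpha/\sqrt L$. We omit the subscript $c$ when considering one cell. Independently in each cell, draw
$$\psi=\alpha\zeta u+\sigma\xi,\qquad \zeta\sim\mathcal N(0,1),\quad \xi\sim\mathcal N(0,\Sigma),$$
with $\zeta$ and $\xi$ independent. The covariance of $\psi$ is $K=\alpha^2uu^\top+\sigma^2\Sigma$. Write $\bar\psi=\langle\pi,\psi\rangle$ and $v=\pi^\top K\pi$.

Suppose that observing entry $j$ returns $\psi_j+\sigma Z$, with a fresh standard normal $Z$. For a fixed list $A$, let $V(A)$ be the posterior variance of $\bar\psi$. The best predictor is linear in the sample means, so
$$V(A)=\alpha^2\min_{a\text{ admissible}}\left[\langle a-\pi,u\rangle^2+R(a,\Sigma)/L\right].$$
It therefore suffices to obtain $V(A)\le160\epsilon^2$ with probability at least $1/2$.

This is automatic if $v\le160\epsilon^2$. Call the other cells *hard*. In a hard cell define
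$$\rho=K\pi/v,\qquad \psi^\circ=\psi-\bar\psi\rho.$$
Then $\psi^\circ$ is independent of $\bar\psi$, with $\langle\pi,\psi^\circ\rangle=0$ and $\langle\pi,\rho\rangle=1$. Cauchy–Schwarz gives $|\rho_j|\le\sqrt{K_{jj}/v}\le\alpha\sqrt{2/v}$.

**Bounded observations.** Say that a cell *carries* a vector $f$ if its observations are $1/2+f_j+\sigma Z$, clipped to $[0,1]$. Call a hard cell *tame* if
$$|\zeta|\le4,\qquad|\bar\psi|\le4\sqrt v,\qquad
\sum_j\pi_j\,\mathbb E_Z\big(\sigma|\xi_j+Z|-\tfrac14\big)_+\le\epsilon/2 .$$
The last sum has expectation at most
$$\int_{1/4}^\infty2e^{-y^2/(4\sigma^2)}dy\le16\sigma^2e^{-1/(64\sigma^2)}\le\epsilon^{36}.$$
Gaussian tails and Markov's inequality show that each hard cell is tame with probability at least $0.99$.

Let $x\in\{0,4\epsilon\}$, so that $x\le\sqrt v$. In a tame cell, every coordinate of $\psi^\circ+x\rho-\sigma\xi$ has absolute value at most $(4+5\sqrt2)\alpha<1/4$. Clipping therefore changes an observation by at most $(\sigma|\xi_j+Z|-1/4)_+$. Hence
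$$\text{a tame cell carrying $\psi^\circ+x\rho$ has score within $\epsilon/2$ of $1/2+x$.} \tag{4}$$

**The simulated instance.** Choose a set $I$ of $k$ incumbents, one per role. Each incumbent always performs $1/2+2\epsilon$ on her own role and $0$ elsewhere. Every cell of a non-incumbent carries $\psi^\circ$ if it is hard and tame, and the zero vector otherwise.

By (4), $I$ is the only $\epsilon$-optimal team. Run the algorithm on this random instance for at most $T$ tests. Let $P$ be the resulting law, $A$ the list of tests, and $E$ the event that the algorithm finishes and returns $I$. Correctness and Markov's inequality give $P(E)\ge0.94$.

Fix a hard cell $c$ of a non-incumbent. Let $Q_x$ be the law obtained when $c$ carries $\psi^\circ+x\rho$, whether tame or not, with all other cells unchanged. The runs under $P$ and $Q_0$ can be coupled to agree with probability at least $0.99$. Under $Q_{4\epsilon}$, (4) shows that $I$ is not $\epsilon$-optimal when $c$ is tame. Thus
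$$Q_{4\epsilon}(E)\le0.06. \tag{5}$$

**Adaptivity.** Condition on the algorithm's random seed and the observation streams of all other cells. These have the same law under every $Q_x$. The run is now a function of the vector $Y$ of unclipped, centered observations of $c$.

On the set of vectors $Y$ that lead to a given list $A$, the density of $Y$ is that of $\mathcal N(x\rho_A,\Gamma_A)$. Here $\rho_A$ lists the observed coordinates of $\rho$, with repetitions. The matrix $\Gamma_A\succ0$ is the covariance of the corresponding variables $\psi^\circ_j+\sigma Z$. Consequently,
$$\frac{dQ_x}{dQ_0}=\exp(xU-x^2J/2),\qquad
U=\rho_A^\top\Gamma_A^{-1}Y,\quad J=\rho_A^\top\Gamma_A^{-1}\rho_A,$$
with $U=J=0$ if $c$ is never observed. The Gaussian posterior formula for the fixed list $A$ gives $V(A)=1/(v^{-1}+J)$.

Put $\Delta=4\epsilon$ and $H=\{\Delta^2J\le1/10\}$. Outside $H$ we have $V(A)\le160\epsilon^2$. We split $H$ into two parts.

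- On $H\cap\{\Delta U\le-1\}$, the likelihood ratio at $x=-10\Delta$ is at least $e^5$. This event has $Q_0$-probability at most $e^{-5}<0.01$.
- On the rest of $H$, the likelihood ratio at $x=\Delta$ is at least $e^{-1.05}>1/3$.

By (5), $Q_0(E\cap H)\le0.01+3(0.06)=0.19$. It follows that
$$P(H)\le0.06+0.19+0.01<1/2.$$

The law $P$ does not depend on $c$, so the same random list serves all non-incumbents. Repeat the construction with a disjoint set of incumbents and concatenate the two lists. Additional tests cannot increase $V$. ∎

*Proof of Theorem 2.* **One plan for all covariances.** A *plan* consists of at most $2T$ tests, admissible vectors $a_c$, and flags $e_c\in\{0,1\}$. Its loss in cell $c$ is
$$\ell_c=e_c\left[\frac{\langle a_c-\pi_c,u_c\rangle}{4C_0\epsilon}
+\frac{R_c(a_c,\Sigma_c)}{4C_0^2L\epsilon^2}-1\right].$$
An adversary chooses all $u_c$ and $\Sigma_c$, and a probability vector $y$ on cells. The payoff $\sum_cy_c\ell_c$ is linear in $(y_c,y_cu_c,y_c\Sigma_c)_c$, which ranges over a compact convex set.

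Against any fixed choice, apply the lemma and flag the cells where (3) can be met. Each flagged cell has loss at most $-1/2$, so the expected payoff is at most $-1/4$. By the minimax theorem (Sion 1958), there is a finitely supported random plan with $\mathbb E\ell_c\le-1/5$ for all $c$, $u_c$ and $\Sigma_c$.

For this random plan, define
$$p_c=\Pr(e_c=1),\qquad b_c=\mathbb E[a_c-\pi_c\mid e_c=1],\qquad
W_c=\max_{\Sigma\in\mathcal K}\mathbb E[R_c(a_c,\Sigma)\mid e_c=1].$$
Taking $u_c=\operatorname{sign}(b_c)$ and the maximizing covariance yields
$$p_c\ge1/5,\qquad\|b_c\|_1\le4C_0\epsilon,\qquad W_c\le4C_0^2L\epsilon^2 .$$
The factor $L$ appears in the variance bound but not in the bias bound, so averaging can remove it.

**Averaging.** Concatenate $r=\lceil10L\rceil$ independent plans. If $s\ge1$ of them flag cell $c$, let $\bar a_c$ average their weight vectors. If none does, let $\bar a_c=0$.

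For weights $a^h$ and counts $n^h$ of one entry in these plans, Cauchy–Schwarz gives
$$\frac{(\sum_h a^h)^2}{\sum_h n^h}\le\sum_h\frac{(a^h)^2}{n^h}.$$
Also, $b_c^\top\Sigma b_c\le\|b_c\|_1^2$ for $\Sigma\in\mathcal K$. Independence therefore gives
$$\mathbb E[R_c(\bar a_c,\Sigma)\mid s]\le\|b_c\|_1^2+W_c/s\qquad(s\ge1).$$
For $s=0$ the risk is at most one. Since $s$ is binomial,
$$\Pr(s=0)\le e^{-r/5}\le\epsilon^2,\qquad
\mathbb E\frac{\mathbf 1_{s\ge1}}{s}\le\mathbb E\frac2{s+1}\le\frac2{(r+1)p_c}\le\frac1L .$$
The total risk is at most $(20C_0^2+1)\epsilon^2$. By (2), this design has accuracy $5C_0\epsilon$. It uses at most $2Tr\le2200LB$ tests. ∎

### Separating the two graphs

Run the greedy dominating set algorithm on $G_w$: repeatedly choose a *center* whose closed neighborhood contains the most undominated workers. Let $N_g$ be the size of the group first dominated at step $g$.

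**Theorem 3.** *For all graphs, roles, workloads and $\epsilon>0$,*
$$\frac1{2+\ln N}\sum_gN_g\,t(\epsilon,1/N_g)\ \le\ \tau(\epsilon)\ \le\ \sum_gN_g\,t(\epsilon,1/N_g).$$

*Proof.* For the upper bound, draw a one-worker design for each group $g$. Give each of its tests to all $N_g$ members. Implement each spot check by testing the center on that task, which observes it for the whole group. The cost is $N_g$ times the design's cost at price $1/N_g$.

For the lower bound, set $y_i=1/N_g$ for worker $i$ in group $g$. Order any closed neighborhood by time of domination. When its $h$th-last worker is dominated, the greedy group has size at least $h$. Hence $y$ sums to at most $1+\ln N$ on the neighborhood, as in Chvátal (1979).

Restrict any design on $G$ to worker $i$. Her own $T_i$ tests remain tests, and the $T_i'$ tests of her neighbors become spot checks. Therefore
$$t(\epsilon,y_i)\le\mathbb E[T_i+y_iT_i'].$$
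When we sum over $i$, each original test contributes at most $2+\ln N$. ∎

### Performance bounds for MixGreedy

Here $t$ refers to a single role containing all tasks, with workload $\pi$.

**Theorem 4.** *Let $k\le N$, $\epsilon,\delta\le1/10$ and $\Lambda=\ln(N/(\epsilon\delta))$. For every task graph and workload, MixGreedy, run with a small constant multiple of $\epsilon$, returns at most $k$ workers with*
$$F(S)\ge(1-1/e)\,\mathrm{OPT}-\epsilon$$
*with probability at least $1-\delta$. Its expected budget is*
$$O\big(N\,(1+t(k^{-1/2},1))\,\Lambda^4\epsilon^{-7}\big).$$

*Proof.* We prove the guarantee with error $O(\epsilon)$ and then rescale.

**Removing bias.** Take a one-worker design of accuracy $k^{-1/2}$ and cost at most $1+t(k^{-1/2},1)$. Replace its spot checks by tests. Its bias $b=\mathbb Ea-\pi$ satisfies $bb^\top\preceq\operatorname{diag}\lambda$, so $\|b\|_1^2\le1/k$.

If $b\ne0$, add a test on an independent task $j$ drawn with probability $|b_j|/\|b\|_1$. Subtract $\|b\|_1\operatorname{sign}(b_j)$ from $a_j$. The new weights have mean $\pi$ and covariance at most $\operatorname{diag}\lambda'$, where
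$$\lambda'_j=\lambda_j+\|b\|_1|b_j|,\qquad\|\lambda'\|_1\le2/k.$$
Discard the tasks with $\lambda'_j>2\pi_j/(\epsilon k)$. Their total workload is at most $\epsilon$.

**Estimating small averages.** Let $\theta\in[0,1]^M$ vanish on discarded tasks, and put $\bar\theta=\langle\pi,\theta\rangle$. The estimate $\langle a,\theta\rangle$ is unbiased, with variance at most $2\bar\theta/(\epsilon k)$. Averaging $\lceil2\epsilon^{-3}\rceil$ copies reduces the variance to at most $\epsilon^2(\bar\theta+1/k)^2/4$. By Chebyshev's and Hoeffding's inequalities, a median of $O(\Lambda)$ such averages satisfies
$$|\hat\theta-\bar\theta|\le\epsilon(\bar\theta+1/k), \tag{6}$$
except with probability at most any fixed power of $\epsilon\delta/N$.

**Removing noise.** Regard each entry's observation stream as drawn in advance. Let $\nu_{ij}$ be the mean of its first $n_0=\lceil\epsilon^{-2}\ln(8N/(\epsilon\delta))\rceil$ observations, or zero if task $j$ is discarded.

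A retained column has an error above $\epsilon$ with probability at most $\epsilon\delta/4$. By Markov's inequality, such columns have workload at most $\epsilon$ with probability at least $1-\delta/4$. In that case every team's value under $\nu$ is within $3\epsilon$ of its value under $\mu$. We condition on $\nu$ and henceforth compute $F$ and $\mathrm{OPT}$ from it.

Giving every test of a design to every worker $n_0$ times reveals the required columns of $\nu$. Each iteration, and the final evaluation, uses fresh designs.

There are $O(\Lambda/\epsilon)$ thresholds. Each takes $O(\Lambda/\epsilon)$ iterations, since a coordinate that stays active grows geometrically from at least $\epsilon k/N$ until the stopping rule applies. Multiplying these counts gives the stated budget. With probability at least $1-\delta/4$, all estimates satisfy (6).

**Progress.** The derivatives of $\Phi$ are nonnegative and nonincreasing in every coordinate. The definitions also give
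$$\Phi((1+\epsilon)x)\le(1+\epsilon)\Phi(x),\qquad
\sum_{i\in S}\partial_i\Phi(x)\ge F(S)-\Phi(x). \tag{7}$$

Throughout threshold $\eta$, every worker satisfies
$$\partial_i\Phi((1+\epsilon)x)\le(1+3\epsilon)\eta+2\epsilon/k.$$
For $\eta=1$ this is trivial. Afterwards it follows from (6), because she was deactivated at the previous threshold and $x$ has only grown. Writing $\mathrm{gap}=\mathrm{OPT}-\Phi(x)\le1$, we obtain from (7)
$$\mathrm{gap}\le(1+3\epsilon)k\eta+3\epsilon. \tag{8}$$

For a worker who remains active, (6), (8) and nonnegativity imply
$$k\,\partial_i\Phi((1+\epsilon)x)\ge\max\left\{0,\frac{k\eta-\epsilon}{1+\epsilon}\right\}\ge\mathrm{gap}-8\epsilon .$$
The updated vector is at most $(1+\epsilon)x$. An update of total mass $s$ therefore multiplies $(\mathrm{gap}-8\epsilon)_+$ by at most $e^{-s/k}$.

If the algorithm reaches $\|x\|_1\ge k$, it has added mass at least $(1-\epsilon)k$, so $\mathrm{gap}\le\mathrm{OPT}/e+9\epsilon$. If it exhausts the thresholds, (8) at the next threshold gives $\mathrm{gap}\le5\epsilon$.

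**Rounding.** Since $\|x\|_1\le(1+\epsilon)k$, a sampled team misses $\{i:\nu_{ij}\ge u\}$ with probability at most $e^{-z_j(u)/(1+\epsilon)}$. Its expected value is thus at least $\Phi(x)-\epsilon$. Values lie in $[0,1]$, so it reaches $\Phi(x)-2\epsilon$ with probability at least $\epsilon$. Some sampled team does so with probability at least $1-\delta/4$. By (6), the final selection loses at most $4\epsilon$. ∎

## Evaluation on Graph Families

We now evaluate the bounds analytically for a uniform workload on all tasks.

| Task graph | Rate $h(z)$ |
|---|---|
| $\gamma$ disjoint cliques of equal size | $\min\{\gamma,z\}$ |
| $d$-regular expander, with nontrivial adjacency eigenvalues $O(\sqrt d)$ in absolute value | $1+z/d$ |
| Hamming graph on $[q]^D$, for fixed $D\ge2$ | $z^{1-1/D}$ |

In the Hamming graph, a task has $D$ attributes, and neighbors differ in one attribute. Below, $\tilde\Theta$ hides logarithms of $N$, $1/\epsilon$ and $1/\delta$. Constants may depend on $D$ and on the eigenvalue bound.

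**Theorem 5.** *Let $G_o$ be one of these graphs and let $\delta\le1/20$.*

*(a) For one role, any worker graph, $N\ge2$, sufficiently small $\epsilon$ and $M\ge\epsilon^{-2}$,*
$$B(\epsilon,\delta)=\tilde\Theta\Big(\sum_g\min\{N_g\,h(\epsilon^{-2}),\ \epsilon^{-2}\}\Big).$$

*(b) Suppose $G_w$ has no edges, $k\le M$, $N/k$ exceeds a sufficiently large constant, and $\epsilon\le1/10$ is fixed. The optimal budget for the guarantee of Theorem 4 is $\tilde\Theta(N\,h(k))$.*

*Proof.* **Designs.** For $\theta\in\mathbb R^M$, write $\|\theta\|_\pi^2=\sum_j\theta_j^2/M$. We first show that, for $z\ge1$, $O(h(z))$ tests give a linear estimate of $\langle\pi,\theta\rangle$ with mean squared error at most $\|\theta\|_\pi^2/z$.

For cliques, sample $\lceil z\rceil$ cliques independently, or test all of them. For expanders, the average over a random closed neighborhood is unbiased, with variance $O(\|\theta\|_\pi^2/d)$. Average $O(1+z/d)$ such estimates.

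For Hamming graphs, fix an integer $s\ge1$. We claim that $Ds^{D-1}$ tests give an unbiased estimate with variance at most $(D-1)s^{-D}\|\theta\|_\pi^2$. For $D=1$, one test is exact.

For larger $D$, let $f(y)$ be the average on the slice whose last attribute is $y$. Test $s^{D-1}$ independent random lines in the last direction, and let $\hat f(y)$ be their average at $y$. Independently draw $s$ random slices $y_1,\dots,y_s$, and obtain independent estimates $f_l$ of $f(y_l)$ by induction. Return
$$\frac1q\sum_y\hat f(y)+\frac1s\sum_{l=1}^s\big(f_l-\hat f(y_l)\big).$$
The error has two centered, uncorrelated parts. The inductive errors contribute variance at most $(D-2)s^{-D}\|\theta\|_\pi^2$. Sampling $f-\hat f$ contributes at most $s^{-1}s^{-(D-1)}\|\theta\|_\pi^2$. The number of tests is $s^{D-1}+s(D-1)s^{D-2}$, proving the claim.

These designs satisfy the mixing inequality with $\lambda_j=1/(zM)$, and they have $\mathbb E\|a\|_2^2\le2/z+2/M$. Taking $z=9\epsilon^{-2}$ and repeating each test $\lceil4/(M\epsilon^2)\rceil$ times gives accuracy $\epsilon$. So do $\lceil2\epsilon^{-2}\rceil$ independent uniform spot checks. Hence, when $M=\Omega(\epsilon^{-2})$,
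$$t(\epsilon,p)=O\big(\min\{h(\epsilon^{-2}),p\epsilon^{-2}\}\big).$$
Theorems 1, 3 and 4 give both upper bounds.

**Boxes.** For $1\le z\le M$, the tasks can be partitioned into $m=\Theta(z)$ boxes, with $m\le z$, having two properties. Each box has workload between $1/(\kappa m)$ and $\kappa/m$, for a constant $\kappa$. Each closed neighborhood meets at most $\beta=O(m/h(z))$ boxes.

- For cliques, list the tasks clique by clique and cut the list into $\lfloor z\rfloor$ nearly equal intervals. Then $\beta\le2m/\gamma+2$.
- For expanders, any nearly equal partition has $\beta\le\min\{m,d+1\}$.
- For Hamming graphs, split each attribute into $\lfloor z^{1/D}\rfloor$ nearly equal parts and take products. Then $\beta\le Dm^{1/D}$.

**Lower bound in (a).** Take $z=1/(2\kappa^2\epsilon^2)$. Let $\Sigma_{jj'}$ be one when $j$ and $j'$ share a box, and zero otherwise. Each unobserved box contributes at least $(\kappa m)^{-2}$ to the risk. By (2), a design of accuracy $\epsilon$ observes at least $m/2$ boxes in expectation. Thus
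$$t(\epsilon,p)\ge\tfrac m2\min\{1/\beta,p\}.$$
Apply this at accuracy $C\epsilon$ and use Theorems 2 and 3.

**Lower bound in (b).** Take $z=k$. Give each box an independent, uniformly random owner who performs $1$ on it. All other entries are zero, so $\mathrm{OPT}=1$. A correct algorithm achieves expected value at least $1/2$.

Call the question "does worker $i$ own this box?" a *probe*. A test makes at most $\beta$ probes, and we count the output as $km$ further probes. Each of the first $N/2$ distinct probes of a box succeeds with conditional probability at most $2/N$. The number of boxes probed more than $N/2$ times is at most $2/N$ times the total number of probes. For expected budget $B$, it follows that
$$\frac12\le\frac\kappa m\cdot\frac{4(\beta B+km)}N .$$
When $N\ge16\kappa k$, this gives $B\ge Nm/(16\kappa\beta)=\Omega(Nh(k))$. ∎

For a concrete comparison, take no worker edges, $d\approx\epsilon^{-2}$ and $M\ge d^2$. Disjoint cliques of degree $d$ and an expander of degree $d$ both have fractional domination number $M/(d+1)$. Hiring a generalist takes about $\epsilon^{-2}$ tests per applicant on the cliques, and only logarithmically many on the expander.

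## Conclusions and Future Work

For known roles and $N\ge2k$, with $\epsilon\le1/10$ and $\delta\le1/20$, the mixing number determines the worst-case hiring budget on every graph, up to logarithms and a constant factor in accuracy. Ties among workers help through domination, and ties among tasks help through expansion.

Three questions remain open. We have no efficient method for computing an optimal design on an arbitrary task graph. We do not know whether the factor $\ln(1/\epsilon)$ in Theorem 2 is necessary. For teams without given roles, our upper bound holds on every task graph, but we have proved it tight only in the cases of Theorem 5(b).
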